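# The MacWilliams extension theorem for codes over Gaussian integers with the Mannheim distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether every linear Mannheim isometry between codes over $\mathbb Z[i]/(a+bi)$, $0\le a<b$, extends to a monomial map with entries $\pm1,\pm i$. In contrast to the Hamming and Lee metrics, the answer can be negative, even over a prime field. When $b=a+1$, we prove that the extension theorem holds if and only if $1+i$ has odd order modulo $\{\pm1,\pm i\}$. The first field in this family over which it fails is $\mathbb F_{4513}$. We prove that it holds whenever $a/b$ is below an absolute constant. Assuming a uniform zero-free half-plane for Dedekind zeta functions, we prove that it holds for almost all primes $p\equiv1\pmod4$. Finally, we classify the codes of constant Mannheim weight over those fields $\mathbb F_p$ for which the extension theorem holds or $b=a+1$.

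## 1. Introduction

A basic theorem of MacWilliams [12] says that a linear map between codes over a finite field that preserves the Hamming weight extends to a monomial map. Thus isometric codes and monomially equivalent codes are the same thing. Wood extended this theorem to Frobenius rings [17], and he reduced the problem for a general weight to the nonsingularity of a matrix [18]. For a specific weight, this condition can be hard to decide. For the Lee weight, Barra [1] treated a special class of primes. Dyshko, Langevin and Wood [4] settled all prime fields by means of Dirichlet $L$-functions, and Dyshko [3] settled all rings $\mathbb Z_m$. In each case the extension theorem holds. Gnilke et al. [5] gave a criterion for weights invariant under all units of the ring. Recently, Wood [19] used the same nonsingularity condition as a hypothesis in his work on MacWilliams identities.

Huber [8] introduced the Mannheim distance on the rings $\mathcal G_\pi=\mathbb Z[i]/(\pi)$, $\pi=a+bi$, and Martínez, Beivide and Gabidulin [13] studied it as a graph metric. Shi, Wang, An and Kim [15] call two codes *Mannheim-equivalent* if they differ by a monomial matrix with entries $\pm1,\pm i$. They single out the family $b=a+1$, and they derive an upper bound on the minimum distance from a code of constant Mannheim weight and length $(p-1)/4$. This suggests two questions. Are isometric codes always Mannheim-equivalent? Can a constant-weight code be shorter than theirs? To our knowledge, neither has been considered. The earlier results do not answer them, since for general $\pi$ the Mannheim weight is neither a Lee weight nor invariant under all units.

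Our main contributions are as follows.

- For $b=a+1$, with $\pi$ prime or not, the extension theorem holds exactly when $1+i$ has odd order modulo $\{\pm1,\pm i\}$ (Theorem 1). It fails over infinitely many rings and over $\mathbb F_{4513}$.
- It holds when $a/b$ is sufficiently small, and hence for a positive proportion of primes (Theorem 2).
- It holds for a set of primes $p\equiv 1\pmod 4$ of relative density one, provided that Dedekind zeta functions have a common zero-free half-plane (Theorem 3). This hypothesis follows from the generalized Riemann hypothesis, and proofs of it are given in the recent preprints [2, 11].
- We determine the constant-weight codes over $\mathbb F_p$ when the extension theorem holds or $b=a+1$ (Theorem 4). Over $\mathbb F_{4513}$, the bound of [15] is attained at length $(p-1)/8$.

The paper is organized as follows. Section 2 fixes notation, and Section 3 gives criteria for the extension property. Section 4 treats $b=a+1$, Section 5 treats small $a$, and Section 6 treats almost all primes. Section 7 is about constant-weight codes, and Section 8 concludes the paper.

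## 2. Preliminaries

### 2.1. Gaussian integers

Let $\mathcal G=\mathbb Z[i]$ and $H=\{\pm1,\pm i\}$. Let $\pi=a+bi$ with $0\le a<b$ and $N=a^2+b^2>1$. Put $|x+yi|_1=|x|+|y|$. The *Mannheim weight* $w(z)$ of $z\in\mathcal G_\pi$ is the least value of $|\cdot|_1$ on the class $z$. It is $H$-invariant, and it is extended additively to vectors.

Every nonzero multiple of $\pi$ has $|\cdot|_1\ge a+b$. This is clear for the associates of $\pi$, and the other nonzero multiples have modulus at least $\sqrt{2N}\ge a+b$. A prime $p\equiv1\pmod4$ determines a unique $\pi$ with $N=p$, and then $\mathcal G_\pi=\mathbb F_p$.

We write $\pi_0=3.14159\ldots$ and $e(x)=\exp(2\pi_0ix)$, and $\|x\|$ is the distance from $x$ to $\mathbb Z$. The function
$$\psi(z)=e(\operatorname{Re}(z/\pi))$$
is an additive character of $\mathcal G_\pi$ whose kernel contains no nonzero ideal.

### 2.2. Codes over Gaussian integers

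A *linear code* is a submodule $\mathcal C\subseteq\mathcal G_\pi^n$. An *isometry* is a linear map $\varphi:\mathcal C\to\mathcal G_\pi^n$ that preserves $w$. It is *extendable* if it is the restriction of a monomial map with nonzero entries in $H$. We say that $\mathcal G_\pi$ has the *extension property* if all isometries are extendable.

We use multiplicity functions, as in [18, 19]. Let $V=\operatorname{Hom}(\mathcal C,\mathcal G_\pi)$. A function $\mu:V\to\mathbb C$ is *balanced* if it is $H$-invariant and its values sum to zero. For $v:\mathcal G_\pi\to\mathbb C$ and $k\in\mathcal G$, put
$$\langle v,\mu\rangle(\mathbf c)=\sum_{\lambda\in V}\mu(\lambda)\,v(\lambda(\mathbf c))\quad(\mathbf c\in\mathcal C),\qquad (k_*\mu)(\lambda)=\sum_{k\lambda'=\lambda}\mu(\lambda').$$
We call $v$ *separating* if, for every code and every balanced $\mu$, the equation $\langle v,\mu\rangle=0$ implies $\mu=0$.

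Given a linear map $\varphi:\mathcal C\to\mathcal G_\pi^n$, let $\lambda_j\in V$ be the $j$-th coordinate function and let $\lambda_j'$ be the $j$-th component of $\varphi$. The function
$$\mu_\varphi=\sum_{j=1}^n\sum_{u\in H}(\mathbf 1_{u\lambda_j}-\mathbf 1_{u\lambda'_j})$$
is balanced. The map $\varphi$ is an isometry if and only if $\langle w,\mu_\varphi\rangle=0$, and it is extendable if and only if $\mu_\varphi=0$. So the extension property holds whenever $w$ is separating.

## 3. Criteria for the Extension Property

The idea of using a dominant Fourier coefficient goes back to Dyshko's treatment of the Lee weight [3].

**Lemma 1.** *Let $v(z)=\sum_{k\in\mathcal G}c(k)\psi(kz)$ with $\sum|c(k)|<\infty$, and let $\mu$ be balanced. Then $\langle v,\mu\rangle=0$ if and only if $\sum_{k\ne0}c(k)\,k_*\mu=0$. Moreover, $v$ is separating if*
$$\Big|\sum_{k\in H}c(k)\Big|-\sum_{k\notin H\cup\{0\}}|c(k)|>0.\tag{1}$$

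*Proof.* The characters $\psi\circ\lambda$ of $\mathcal C$, for $\lambda\in V$, are distinct and hence linearly independent. The coefficient of $\psi\circ\lambda$ in $\langle v,\mu\rangle$ is $\sum_kc(k)(k_*\mu)(\lambda)$, and $0_*\mu=0$. This proves the first claim. The second follows because $k_*\mu=\mu$ for $k\in H$, and $k_*$ never increases the $\ell^1$-norm. ∎

We will compare weights with the function
$$L(z)=N\big(\|\operatorname{Re}(z/\pi)\|+\|\operatorname{Im}(z/\pi)\|\big).$$

**Lemma 2.** *Let $E(z)=\sum_kc_E(k)\psi(kz)$. If $\sum_{k}|c_E(k)|\le0.3N$, then $L+E$ is separating. In particular, $L+E$ is separating for every function $E$ with $\sum_{z\in\mathcal G_\pi}|E(z)|^2\le0.09N^2$.*

*Proof.* The Fourier series of $\|x\|$ gives
$$L(z)=\frac N2-\frac N{\pi_0^2}\sum_{u\in H}\ \sum_{m\ge1,\ m\text{ odd}}\frac{\psi(umz)}{m^2}.$$
For $L$, the left side of (1) equals $N(8/\pi_0^2-1/2)>0.31N$. Adding $E$ lowers it by at most $\sum|c_E(k)|$. For the last claim, let $k$ run over a system of residues modulo $\pi$. The Cauchy–Schwarz inequality and Parseval's identity give $\sum|c_E(k)|\le(\sum_z|E(z)|^2)^{1/2}$. ∎

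Now let $N=p\equiv1\pmod4$ be prime. For a character $\chi$ of $\mathbb F_p^*/H$, put $\chi(0)=0$ and $\Sigma(\chi)=\sum_z\chi(z)w(z)$. If $w(z)=\sum_k c(k)\psi(kz)$ and $\chi\neq1$, then
$$\Sigma(\chi)=G(\chi)\sum_kc(k)\overline{\chi}(k),\tag{2}$$
where $G(\chi)=\sum_z\chi(z)\psi(z)\ne0$ is a Gauss sum. The next lemma is a form of Wood's criterion [18].

**Lemma 3.** *For $N=p\equiv 1\pmod 4$ prime, the following are equivalent:*

1. *the extension property holds;*
2. *$\Sigma(\chi)\ne0$ for all characters $\chi\ne1$ of $\mathbb F_p^*/H$;*
3. *$w$ is separating.*

*Proof.* We have seen that 3 implies 1.

Suppose that $\Sigma(\chi)=0$. Then the integer matrix $(w(xy))_{x,y\in\mathbb F_p^*/H}$ has a nonzero integer kernel vector. Its entries sum to zero, because all columns have the same positive sum. Its positive and negative parts are the coset multiplicities of two vectors $\mathbf v,\mathbf v'$ of equal length, and $z\mathbf v\mapsto z\mathbf v'$ is an unextendable isometry. Thus 1 implies 2.

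Finally, expand $w$ with $k$ running over $\mathbb F_p$. The operator $\sum_{k\ne0}c(k)k_*$ acts on $H$-invariant functions, and its eigenvalues are among the sums $\sum_{k\ne0}c(k)\overline\chi(k)$. For $\chi=1$ this sum is $-c(0)<0$. So 2 implies 3, by (2) and Lemma 1. ∎

## 4. The Extension Property when $b=a+1$

Throughout this section, $b=a+1\ge2$ and $s=2a+1$. Then $N=2ab+1$ is odd, so $1+i$ is invertible in $\mathcal G_\pi$. Let $t$ be the least positive integer with $(1+i)^t\in H$ modulo $\pi$.

The $N$ points with $|z|_1\le a$ form a system of residues, and $w(z)=|z|_1$ on them. This follows from Section 2.1, since $2a<s$. Hence every nonzero residue is uniquely $uz$ with $u\in H$ and $z$ in
$$Q=\{x+yi:\ x\ge0,\ y\ge1,\ x+y\le a\}.$$
Define an $H$-invariant function $g$ by $g(0)=0$ and
$$g(x+yi)=\left|y-x-\tfrac12\right|\qquad(x+yi\in Q).$$

**Lemma 4.** *For every $z\in\mathcal G_\pi$, we have $w(z)=g(z)+g((1+i)z)$.*

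*Proof.* We may take $z=x+yi\in Q$. Note that $1-i$ and $1+i$ are associates.

Suppose that $y>x$, so that $g(z)=y-x-\frac12$. If $2y\le a$, then $(1-i)z=(x+y)+(y-x)i$ lies in $Q$. If $2y>a$, then $\pi-(1-i)z=(a-x-y)+(b+x-y)i$ lies in $Q$. In both cases $g((1+i)z)=2x+\frac12$.

Suppose that $y\le x$, so that $g(z)=x-y+\frac12$. If $2x\le a$, then $(1+i)z=(x-y)+(x+y)i$ lies in $Q$. If $2x>a$, then $\pi-(1+i)z=(a-x+y)+(b-x-y)i$ lies in $Q$. In both cases $g((1+i)z)=2y-\frac12$.

In every case the sum is $x+y$. ∎

**Lemma 5.** *The function $g$ is separating.*

*Proof.* Put $h(z)=2g(z)+g((1+i)z)=w(z)+g(z)$. Since
$$\langle h,\mu\rangle(\mathbf c)=2\langle g,\mu\rangle(\mathbf c)+\langle g,\mu\rangle((1+i)\mathbf c),$$
it suffices to prove that $h$ is separating. Let $E=\frac s2h-L$. This function is $H$-invariant and $E(0)=0$.

For $z=x+yi\in Q$, we have $Nz/\pi=(ax+by)+(ay-bx)i$. Both parts have absolute value at most $ab<N/2$, so $L(z)=ax+by+|ay-bx|$. Also, $ay>bx$ exactly when $y>x$. We obtain the following values.

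| | $h(z)$ | $L(z)$ | $E(z)$ |
|---|---|---|---|
| $y>x$ | $2y-\frac12$ | $sy-x$ | $x-s/4$ |
| $y\le x$ | $2x+\frac12$ | $sx+y$ | $s/4-y$ |

In the first row, each $x$ occurs at $j=a-2x$ points, and there $|E|=(2j+1)/4$. In the second row, each $y$ occurs at $j=a+1-2y$ points, and there $|E|=(2j-1)/4$. Therefore
$$\sum_{z\in\mathcal G_\pi}E(z)^2=\frac14\sum_{j=1}^aj\big(2j+(-1)^{a-j}\big)^2=\frac14\Big(a^2b^2+\frac52ab\Big)=\frac{(N-1)(N+4)}{16}.$$
For $N\ge5$ this is at most $0.09N^2$, so Lemma 2 applies. ∎

**Theorem 1.** *Let $\pi=a+(a+1)i$ with $a\ge1$.*

1. *A balanced function $\mu$ satisfies $\langle w,\mu\rangle=0$ if and only if $(1+i)_*\mu=-\mu$.*
2. *The ring $\mathcal G_\pi$ has the extension property if and only if $t$ is odd.*
3. *If $t$ is even, there is an unextendable isometry in length $t/2$, and there are isometric codes of length $t/2+1$ that are not Mannheim-equivalent. If moreover $N$ is prime, all isometries in lengths below $t/2$ are extendable.*

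*Proof.* Lemma 4 gives $\langle w,\mu\rangle=\langle g,\mu+(1+i)_*\mu\rangle$, so part 1 follows from Lemma 5. If $t$ is odd, then applying $(1+i)_*\mu=-\mu$ a total of $t$ times gives $\mu=-\mu$. Hence $w$ is separating.

Let $t$ be even and put $\mathbf v=(1,2,4,\dots,2^{t/2-1})$. Since $2$ is an associate of $(1+i)^2$, Lemma 4 gives
$$w(z\mathbf v)=\sum_{j=0}^{t-1}g\big((1+i)^jz\big).$$
The right side is unchanged when $z$ is replaced by $(1+i)z$. So $z\mathbf v\mapsto(1+i)z\mathbf v$ is an isometry. It is not extendable, because $1+i$ lies in no coset $2^jH$.

It follows that the codes generated by $(\mathbf v,1)$ and $((1+i)\mathbf v,1)$ are isometric. The first has two coordinates that differ by a factor in $H$, and the second does not. So they are not Mannheim-equivalent.

Finally, let $N$ be prime and let $\varphi$ be an unextendable isometry in length $n$. By part 1, $\mu_\varphi(0)=0$, so $\mu_\varphi(\lambda)\ne0$ for some $\lambda\ne0$. The orbits $(1+i)^jH\lambda$ with $0\le j<t$ are distinct, and $\mu_\varphi$ alternates in sign on them. Each orbit on which it is positive contains a coordinate function. Thus $n\ge t/2$. ∎

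**Corollary 1.** *Let $p=a^2+(a+1)^2$ be prime. The extension property holds if $p\not\equiv1\pmod{32}$. The smallest prime of this form for which it fails is $4513=47^2+48^2$, and there $t=94$.*

*Proof.* The group $\mathbb F_p^*/H$ has order $ab/2$, so $t$ is odd unless $4\mid a$ or $4\mid b$. We use the supplement to quartic reciprocity [10, Chapter 6]. It states that the quartic character of $1+i$ modulo a prime $A+Bi$, with $A\equiv1$ and $B\equiv0\pmod4$, is $i^{(A-B-B^2-1)/4}$.

If $4\mid a$, apply this to $-i\pi=b-ai$, which gives $i^{a/2}$. If $4\mid b$, apply it to $-\pi$, which gives $1$. Thus $1+i$ is a square when $8\mid p-1$, and a fourth power when $16\mid p-1$. Hence $t$ is odd unless $32\mid p-1$, that is, unless $a\equiv0,15\pmod{16}$.

For $a=15,16,31$, the norms $481,545,1985$ are composite. In general $(1+i)\pi=-1+si$, which gives $2a\equiv-(1+i)\pmod\pi$. For $a=32$, this shows that $1+i\in(1+i)^{12}H$, so $t\mid11$.

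For $a=47$, we compute $2^{12}\equiv-417$, $2^{24}\equiv2395$ and $2^{48}\equiv2\pmod{4513}$. Hence $(1+i)^{94}=(2i)^{47}\equiv-i$. It follows that $t\mid94$ and $(1+i)^{47}\notin H$. Also $(1+i)^2=2i\notin H$, so $t=94$. ∎

**Example 1.** In $\mathbb F_{4513}$ we have $1+i=-94$. Multiplication by $94$ is an isometry of the code generated by $(1,2,\dots,2^{46})$, and it is not extendable.

**Remark 1.** Both cases of Theorem 1 occur for infinitely many rings. If $a=2^m$, the congruence $2a\equiv-(1+i)$ gives $t\mid2m+1$. If $a\equiv6,10\pmod{17}$, then $17\mid N$. In that case $t$ is even, since $1+i$ is a nontrivial element of the group $\mathbb F_{17}^*/H$ of order $4$.

## 5. The Extension Property when $a$ Is Small

Let $\mathcal A$ be the arc of points $\omega=\alpha+\beta i$ with $|\omega|=1$ and $0\le\alpha\le\beta$. Put $\sigma=\beta+\alpha$ and $\rho=\beta-\alpha$. Define a continuous function on $\mathbb C/\mathcal G$ by
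$$f_\omega(\zeta)=\min_{\lambda\in\mathcal G}|\omega(\zeta-\lambda)|_1,$$
and let $c_\omega(k)$ be its Fourier coefficient at $e(\operatorname{Re}(k\zeta))$. For $\omega=\pi/|\pi|$, we have $w(z)=|\pi|f_\omega(z/\pi)$. For $k\in\mathcal G$, write $\bar k\omega=X_k+Y_ki$.

**Lemma 6.** *The series $\sum_k|c_\omega(k)|$ converges uniformly on $\mathcal A$, and $\omega\mapsto c_\omega$ is a continuous map into $\ell^1(\mathcal G)$. If $X_kY_k(X_k^2-Y_k^2)\ne0$, then*
$$c_\omega(k)=\phi(k)+\phi(ik),\qquad\text{where }\ \phi(k)=-\frac{\sin(\pi_0\sigma X_k)}{2\pi_0^3X_kY_k(X_k+Y_k)}.\tag{3}$$

*Proof.* Consider the $|\cdot|_1$-balls of radius $\sigma/2$ centered on $\omega\mathcal G$, together with those of radius $\rho/2$ centered on $\omega\mathcal G+\omega(1+i)/2$. Their interiors are disjoint, and one ball of each kind has total area $(\sigma^2+\rho^2)/2=1$. So they tile the plane; this is the classical Pythagorean tiling.

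On a ball of the first kind, the distance to $\omega\mathcal G$ is the distance to the center. On a ball of the second kind, it is $\sigma/2$ plus the distance to the boundary. With $P_r(z)=\max(r/2-|z|_1,0)$, this says
$$f_\omega(z/\omega)=\frac\sigma2-\sum_{\lambda\in\omega\mathcal G}P_\sigma(z-\lambda)+\sum_{\lambda\in\omega\mathcal G}P_\rho\Big(z-\lambda-\frac{\omega(1+i)}2\Big).$$

The indicator of the ball of radius $u$ has Fourier transform
$$\frac{\cos2\pi_0uY-\cos2\pi_0uX}{\pi_0^2(X^2-Y^2)}.$$
Integrating over $0\le u\le r/2$ gives
$$\widehat P_r(X,Y)=\frac{J_r(Y)-J_r(X)}{2\pi_0^3(X^2-Y^2)},\qquad J_r(x)=\frac{\sin\pi_0rx}{x}.$$
For $k=m+m'i\ne0$ and $(X,Y)=(X_k,Y_k)$, we obtain
$$c_\omega(k)=-\widehat P_\sigma(X,Y)+(-1)^{m+m'}\widehat P_\rho(X,Y).\tag{4}$$
Since $\sigma X+\rho Y=m+m'$ and $\sigma Y-\rho X=m-m'$, we have
$$(-1)^{m+m'}\sin\pi_0\rho Y=-\sin\pi_0\sigma X,\qquad(-1)^{m+m'}\sin\pi_0\rho X=\sin\pi_0\sigma Y.$$
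Substituting these into (4) gives (3), because $(X_{ik},Y_{ik})=(Y,-X)$.

For $0\le r\le\sqrt2$, both $J_r(x)$ and $J_r'(x)$ are $O(1/(1+|x|))$. By symmetry we may assume that $X\ge Y\ge0$. Treating $Y\le X/2$ and $Y>X/2$ separately, we find
$$\widehat P_r(X_k,Y_k)\ll\frac1{|k|^2(1+D_k)},$$
where $D_k$ is the distance from $(X_k,Y_k)$ to the four lines $XY(X^2-Y^2)=0$. So for $B\ge2$, the terms with $B<|k|\le2B$ contribute $O(B^{-1}\log B)$, uniformly in $\omega$. Each $c_\omega(k)$ is continuous in $\omega$, which completes the proof. ∎

In particular, for $\omega=\pi/|\pi|$,
$$w(z)=|\pi|\sum_{k\in\mathcal G}c_\omega(k)\psi(kz).\tag{5}$$

**Theorem 2.** *There is an absolute constant $\kappa>0$ such that $\mathcal G_\pi$ has the extension property whenever $0\le a\le\kappa b$. It also has the extension property whenever $a=1$ and $b$ is even.*

*Proof.* We have $L(z)=Nf_i(z/\pi)$. By (5), the function $|\pi|w-L$ has coefficients $N(c_\omega-c_i)$. By Lemma 6, their $\ell^1$-norm is at most $0.3N$ when $a/b$ is small enough. Lemma 2 then gives the first claim.

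Let $a=1$ and $b=2m$. The case $m=1$ is covered by Theorem 1, so let $m\ge2$. Consider $z=x+yi$ with $1\le x\le m$ and $0\le y\le m-1$. Both parts of $Nz/\pi=(x+by)+(y-bx)i$ have absolute value less than $N/2$. So these $m^2$ points and their associates represent all nonzero residues, and
$$L(z)=(b+1)(x+y)-2y.$$
The function $L$ is subadditive and equals $b+1$ on $H$, so $L\le(b+1)w$. This gives $w(z)>x+y-1$, and hence $w(z)=x+y$. Thus $E=bw-L$ satisfies $E(z)=y-x$, and
$$\sum_{z\in\mathcal G_\pi} E(z)^2=\tfrac23m^2(m^2+5)\le0.09(4m^2+1)^2.$$
Lemma 2 applies again. ∎

Theorem 2 covers all inert primes ($a=0$) and all primes $p=b^2+1\ge5$. By Hecke's equidistribution of the angles of Gaussian primes [6], it covers a positive proportion of the primes $p\equiv1\pmod4$.

## 6. The Extension Property for Almost All Primes

In this section, $N=p\equiv1\pmod4$ is prime, and densities are relative to these primes. The letter $q$ denotes a rational prime with $q\equiv3\pmod4$. For a bounded $H$-invariant function $\gamma$ on $\mathcal G\setminus\{0\}$, put
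$$F_\omega(\gamma)=\sum_{k\ne0}c_\omega(k)\gamma(k),\qquad\Psi_\gamma(q)=q^3\sum_{k\ne0}c_\omega(qk)\gamma(k).$$

Call a character $\chi\ne1$ of $\mathbb F_p^*/H$ *bad* if $\Sigma(\chi)=0$. The weight $w$ is integer-valued, and characters of the same order are Galois conjugate. So badness depends only on the order of $\chi$. By (2) and (5), $\chi$ is bad if and only if $F_{\pi/|\pi|}(\chi)=0$.

### 6.1. Characters of fixed order

Call $\omega\in\mathcal A$ *generic* if $\sigma X_k$ is irrational for all $k\ne0$ and
$$\Phi(\omega)=\sum_{k\ne0}|X_kY_k(X_k+Y_k)|^{-1}<\infty.$$

**Lemma 7.** *Almost every $\omega\in\mathcal A$ is generic. Let $\omega$ be generic, and let $\gamma$ be $H$-invariant with $|\gamma|\le1$ and $\gamma(1)=1$. Then $|\Psi_\gamma(q)|\le\Phi(\omega)$, and the mean of $\Psi_\gamma(q)\sin(\pi_0q\sigma\alpha)$ over $q\le x$ tends to $-1/(\pi_0^3\alpha\beta\sigma)$ as $x\to\infty$.*

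*Proof.* Each $\sigma X_k$ is a nonconstant analytic function of the angle of $\omega$. So the first condition excludes only countably many points. The function $\cos\theta\sin\theta(\cos\theta+\sin\theta)$ has only simple zeros, and therefore
$$\int_{\mathcal A}\min\big(1,|X_kY_k(X_k+Y_k)|^{-1}\big)\ll|k|^{-3}\log(2|k|).$$
This is summable over $k$, so $\Phi$ is finite almost everywhere.

For generic $\omega$, formula (3) gives the absolutely convergent series
$$\Psi_\gamma(q)=-\frac1{\pi_0^3}\sum_{k\ne0}\frac{\gamma(k)\sin(\pi_0q\sigma X_k)}{X_kY_k(X_k+Y_k)}.$$
This proves the bound. Since $X_1=\alpha$,
$$2\sin(\pi_0q\sigma X_k)\sin(\pi_0q\sigma\alpha)=\cos(\pi_0q\sigma X_{k-1})-\cos(\pi_0q\sigma X_{k+1}).$$
By Vinogradov's theorem [16], $e(q\xi)$ has mean zero over the primes $q\equiv3\pmod4$ for every irrational $\xi$. So only $k=\pm1$ contribute to the limit, and each contributes $-1/(2\pi_0^3\alpha\beta\sigma)$. ∎

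**Proposition 1.** *For each fixed $r\ge2$, the primes $p$ with a bad character of order $r$ have density zero.*

*Proof.* Let $\mathbb K=\mathbb Q(e(1/4r))$. Let $\Omega$ be the compact group of characters of $\mathbb Q(i)^*/(\mathbb Q(i)^*\cap\mathbb K^{*r})$. Its elements are trivial on $H$. We first show that, for generic $\omega$, the set
$$Z=\{\gamma\in\Omega:F_\omega(\gamma)=0\}$$
has Haar measure zero.

A prime $q\nmid r$ is unramified in $\mathbb K$. So $\tau_q(k)=e(v_q(k)/r)$ defines an element of $\Omega$, where $v_q$ is the $q$-adic valuation. By (3), $\sum_{k\ne0}|c_\omega(q^2k)|\le q^{-6}\Phi(\omega)$. Therefore
$$F_\omega(\gamma\tau_q)-F_\omega(\gamma)=(e(1/r)-1)\,\gamma(q)\,q^{-3}\Psi_\gamma(q)+O_\omega(q^{-6}).$$
Hence $\Psi_\gamma(q)=O_{\omega,r}(q^{-3})$ for $\gamma\in Z\cap\tau_q^{-1}Z$.

As $q\to\infty$, we have $\tau_q\to1$ in $\Omega$, so the measure of $Z\setminus\tau_q^{-1}Z$ tends to zero. Since $\Psi_\gamma(q)$ is bounded, it follows that $\int_Z\Psi_\gamma(q)\,d\gamma\to0$. On the other hand, by Lemma 7 and bounded convergence, the mean of $\sin(\pi_0q\sigma\alpha)\int_Z\Psi_\gamma(q)\,d\gamma$ tends to a nonzero constant times the measure of $Z$. So $Z$ is null. By Fubini's theorem, the distribution of $F_\omega(\gamma)$ on $\mathcal A\times\Omega$ has no atom at $0$.

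A character of order $r$ exists only if $4r\mid p-1$, that is, only if $p$ splits completely in $\mathbb K$. For a prime $\mathfrak P$ of $\mathbb K$ above $\pi$, the $r$-th power residue symbol $\chi_{\mathfrak P}$ is such a character. For $j\in\mathbb Z$ and $k\in\mathbb Q(i)^*$, the map
$$\mathfrak P\mapsto(\pi/|\pi|)^{4j}\chi_{\mathfrak P}(k)$$
is a Hecke character of $\mathbb K$, where in general $\pi$ generates the norm of $\mathfrak P$ to $\mathbb Q(i)$. By Hecke's theorem [6], its mean over primes is zero unless $j=0$ and $k\in\mathbb K^{*r}$.

By Weyl's criterion, the angle of $\pi$ and any finite set of values $\chi_{\mathfrak P}(k)$ are therefore jointly distributed as on $\mathcal A\times\Omega$. By the uniform convergence in Lemma 6, the numbers $F_{\pi/|\pi|}(\chi_{\mathfrak P})$ have the distribution of $F_\omega(\gamma)$ as their limiting distribution. So they vanish with density zero. ∎

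### 6.2. Characters whose order has a large prime factor

We now use the following hypothesis.

> **(Z)** There is a constant $0<\delta\le1/2$ such that no Dedekind zeta function has a zero with real part greater than $1-\delta$.

The generalized Riemann hypothesis gives (Z) with $\delta=1/2$. Proofs of (Z) are given in the preprints of Liu [11] and of Chang and Wang [2]. We have not checked them, so we keep (Z) as a stated hypothesis. It enters only through the next lemma, which combines arguments of Hooley [7] and Matthews [14]. Fix an integer $d\ge2/\delta$.

**Lemma 8.** *Assume (Z), and let $k_1,\dots,k_d\in\mathbb Q(i)^*$ be multiplicatively independent. Consider the primes $p$ for which there is a prime $\ell>M$, with $\ell\mid p-1$, such that all $k_j$ are $\ell$-th powers modulo $\pi$. Their upper density tends to $0$ as $M\to\infty$.*

*Proof.* We count $p\le x$, with implied constants depending on $\delta$ and the $k_j$.

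First let $M<\ell\le x^{\delta/2}$, with $M$ large. Apart from the finitely many primes occurring in the $k_j$, each relevant $\pi$ splits completely in $\mathbb L=\mathbb Q(e(1/4\ell),k_1^{1/\ell})$. This field has degree $\ell(\ell-1)$ over $\mathbb Q(i)$, and its discriminant $\Delta$ satisfies $\log|\Delta|\ll\ell^2\log\ell$.

The zeta function of $\mathbb L$ has $O(\log|\Delta|+[\mathbb L:\mathbb Q]\log(|T|+2))$ nontrivial zeros with ordinate in $[T,T+1]$; see [9]. So the explicit formula with a smooth weight, together with (Z), gives
$$\sum_{\operatorname{Norm}\mathfrak p\le x}\log\operatorname{Norm}\mathfrak p\ll x+x^{1-\delta}\log|\Delta|,$$
where $\mathfrak p$ runs over the primes of $\mathbb L$. The primes counted for this $\ell$ thus satisfy $\sum\log p\ll x/\ell^2+x^{1-\delta}\log\ell$. Summing over $\ell$ gives $O(x/M+x^{1-\delta/2}\log x)$, which is a contribution of $O(1/M)$ to the upper density.

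Now let $\ell>x^{\delta/2}$. The $k_j$ generate a subgroup of $\mathbb F_p^*$ of order at most $y=x^{1-\delta/2}$. By the pigeonhole principle, $\prod k_j^{n_j}\equiv1\pmod\pi$ for some nonzero integer vector with $|n_j|\le y^{1/d}$. There are $O(y)$ such vectors. For each, $\prod k_j^{n_j}-1$ is nonzero, and its numerator has $O(y^{1/d})$ prime factors. So this case contributes $O(y^{1+1/d})=O(x^{1-\delta^2/4})$ primes. ∎

**Proposition 2.** *Assume (Z). The upper density of the primes $p$ having a bad character whose order has a prime factor $\ell>M$ tends to $0$ as $M\to\infty$.*

*Proof.* Enumerate the multiplicatively independent $d$-tuples in $\mathbb Q(i)^*$. We claim that for every generic $\omega$ there is an integer $j\ge2$ with the following property. If $\pi/|\pi|$ is within $1/j$ of $\omega$, and some bad character has order divisible by a prime $\ell>j$, then one of the first $j$ tuples consists of $\ell$-th powers modulo $\pi$.

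Suppose not, and choose a counterexample $(\pi_j,\chi_j,\ell_j)$ for each $j\ge2$. Put $\omega_j=\pi_j/|\pi_j|$. Each $k\in\mathbb Q(i)^*$ is invertible modulo $\pi_j$ for large $j$. After passing to a subsequence, we may assume two things for each such $k$:

- $\chi_j(k)$ converges to a limit $\chi(k)$;
- $k$ is an $\ell_j$-th power modulo $\pi_j$ either for all large $j$ or for no large $j$.

The elements that are eventually $\ell_j$-th powers form a group $K\supseteq H$ containing no independent $d$-tuple. Since $\mathbb Q(i)^*/H$ is free abelian, $K$ is finitely generated. So only finitely many Gaussian primes occur in its elements.

Let $\eta$ run over the $\ell_j$ characters modulo $\pi_j$ with $\eta^{\ell_j}=1$. With at most one exception, $\chi_j\eta$ has the same order as $\chi_j$ and is therefore bad. For fixed $q$ and large $j$, orthogonality and Lemma 6 give
$$\sum_{k/q\text{ is an }\ell_j\text{-th power mod }\pi_j}c_{\omega_j}(k)\chi_j(k)=\frac1{\ell_j}\sum_\eta\overline\eta(q)F_{\omega_j}(\chi_j\eta)=O(1/\ell_j).$$
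Letting $j\to\infty$ and using Lemma 6 again, we get
$$\sum_{k\in qK\cap\mathcal G}c_\omega(k)\chi(k)=0.$$
For large $q$, we have $qK\cap\mathcal G=q(K\cap\mathcal G)$. So $\Psi_\gamma(q)=0$ for all large $q$, where $\gamma=\chi\mathbf 1_K$. This contradicts Lemma 7, and the claim follows.

Given $\varepsilon>0$, choose a compact set of generic points whose complement in $\mathcal A$ has relative measure below $\varepsilon$. Cover it by finitely many of the arcs provided by the claim. By Hecke's theorem, the primes with $\pi/|\pi|$ outside these arcs have density below $\varepsilon$. For the remaining primes only finitely many tuples occur, and Lemma 8 applies to each. ∎

**Theorem 3.** *Assume (Z). Then $\mathcal G_\pi=\mathbb F_p$ has the extension property for a set of primes $p\equiv1\pmod4$ of relative density one.*

*Proof.* Let $\varepsilon>0$, and choose $M$ so that the upper density in Proposition 2 is below $\varepsilon$. Then choose $m$ so that the primes $p$ with $\ell^m\mid p-1$ for some prime $\ell\le M$ have density below $\varepsilon$. For all other $p$, the order of a bad character divides $\prod_{\ell\le M}\ell^m$. By Proposition 1, such characters occur with density zero. Since $\varepsilon$ is arbitrary, the theorem follows from Lemma 3. ∎

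## 7. Codes of Constant Mannheim Weight

Let $N=p\equiv1\pmod4$ be prime, and put $S=\frac14\sum_zw(z)$. This is the number $S(a,b)$ of [15]. Let $d_\pi(n,k)$ be the largest minimum Mannheim distance of an $[n,k]$ code. It is shown in [15] that
$$d_\pi(n,1)\le\frac{4nS}{p-1},\tag{6}$$
with equality if $(p-1)/4$ divides $n$.

For an $[n,k]$ code without zero coordinates and for $0\ne\lambda\in V$, let $m(\lambda)$ be the number of coordinate functions in $H\lambda$. The code has *constant weight* if all its nonzero codewords have the same Mannheim weight.

**Theorem 4.** *Consider $[n,k]$ codes over $\mathbb F_p$ with $k\ge1$ and without zero coordinates.*

1. *Suppose that the extension property holds. A code has constant weight if and only if $m(\lambda)$ is constant. Such a code exists if and only if $(p^k-1)/4$ divides $n$.*
2. *Suppose that $b=a+1$ and $t$ is even. A code has constant weight if and only if $m(\lambda)+m((1+i)\lambda)$ is constant. Such a code exists if and only if $(p^k-1)/8$ divides $n$.*

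*Proof.* The mean of $m$ is $\bar m=4n/(p^k-1)$. Let $\mu=m-\bar m$ on $V\setminus\{0\}$, and let $\mu(0)=0$. Then $\mu$ is balanced, and
$$\langle w,\mu\rangle(\mathbf c)=4w(\mathbf c)-4S\bar mp^{k-1}\qquad(\mathbf c\ne\mathbf 0).$$
These values sum to zero, because $\sum_{\mathbf c}w(\lambda(\mathbf c))$ is the same for all $\lambda\ne0$. So the code has constant weight if and only if $\langle w,\mu\rangle=0$. Both characterizations now follow from Lemma 3 and Theorem 1.

In case 1, the characterization forces $\bar m$ to be an integer. Conversely, if it is one, take each orbit $\bar m$ times. In case 2, it forces $2\bar m$ to be an integer. Conversely, multiplication by $1+i$ permutes the nonzero $H$-orbits in cycles of even length $t$, and we may give these orbits the multiplicities $2\bar m$ and $0$ alternately. In both constructions every line of $V$ is represented, so the code has dimension $k$. ∎

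**Corollary 2.** *In case 1 of Theorem 4, equality holds in (6) if and only if $(p-1)/4$ divides $n$. In case 2, it holds if and only if $(p-1)/8$ divides $n$.*

*Proof.* A one-dimensional code with $n'$ nonzero coordinates has average nonzero weight $4n'S/(p-1)$. So it meets (6) exactly when $n'=n$ and its weight is constant. ∎

**Example 2.** Over $\mathbb F_{4513}$, we have $S=\sum_{j=1}^{47}j^2=35720$. The construction in [15] gives a $[1128,1]$ code of constant weight $35720$. Theorem 4 gives a $[564,1]$ code of constant weight $17860$, so $d_\pi(564,1)=17860$.

## 8. Conclusion

We have shown that the MacWilliams extension theorem can fail for the Mannheim weight, and that for $b=a+1$ it is decided by the parity of the order of $1+i$. We have proved the extension theorem for a positive proportion of primes unconditionally, and for almost all primes under (Z). These results also give classifications of constant-weight codes.

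We have not classified all exceptional primes. In particular, we do not know whether the extension property fails for some Gaussian prime with $b>a+1$, or whether it fails over infinitely many fields.

## References

[1] A. Barra, MacWilliams equivalence theorem for the Lee weight over $\mathbb Z_{4p+1}$, Malaysian J. Sci., 34(2):222–226, 2015.

[2] X. Chang and H. Wang, An exhaustion-aware product moment and zero-free half-planes for Hecke $L$-functions, arXiv:2611.00924, 2026.

[3] S. Dyshko, The extension theorem for Lee and Euclidean weight codes over integer residue rings, Des. Codes Cryptogr., 87:1253–1269, 2019.

[4] S. Dyshko, P. Langevin and J. A. Wood, Deux analogues au déterminant de Maillet, C. R. Acad. Sci. Paris, Ser. I, 354:649–652, 2016.

[5] O. W. Gnilke, M. Greferath, T. Honold, J. A. Wood and J. Zumbrägel, The extension theorem for bi-invariant weights over Frobenius rings and Frobenius bimodules, arXiv:1711.09939, 2017.

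[6] E. Hecke, Eine neue Art von Zetafunktionen und ihre Beziehungen zur Verteilung der Primzahlen II, Math. Z., 6:11–51, 1920.

[7] C. Hooley, On Artin's conjecture, J. Reine Angew. Math., 225:209–220, 1967.

[8] K. Huber, Codes over Gaussian integers, IEEE Trans. Inf. Theory, 40(1):207–216, 1994.

[9] J. C. Lagarias and A. M. Odlyzko, Effective versions of the Chebotarev density theorem, in *Algebraic Number Fields*, Academic Press, London, 409–464, 1977.

[10] F. Lemmermeyer, *Reciprocity Laws: From Euler to Eisenstein*, Springer, Berlin, 2000.

[11] B. Liu, Zero-free half-planes for Hecke $L$-functions over number fields and Quasi-Riemann Hypothesis, arXiv:2610.26835, 2026.

[12] F. J. MacWilliams, *Combinatorial Problems of Elementary Abelian Groups*, Ph.D. thesis, Radcliffe College, 1962.

[13] C. Martínez, R. Beivide and E. Gabidulin, Perfect codes for metrics induced by circulant graphs, IEEE Trans. Inf. Theory, 53(9):3042–3052, 2007.

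[14] C. R. Matthews, Counting points modulo $p$ for some finitely generated subgroups of algebraic groups, Bull. London Math. Soc., 14:149–154, 1982.

[15] M. Shi, X. Wang, J. An and J.-L. Kim, New bounds for codes over Gaussian integers based on the Mannheim distance, arXiv:2603.25362, 2026.

[16] I. M. Vinogradov, *The Method of Trigonometrical Sums in the Theory of Numbers*, Interscience, London, 1954.

[17] J. A. Wood, Duality for modules over finite rings and applications to coding theory, Amer. J. Math., 121(3):555–575, 1999.

[18] J. A. Wood, Weight functions and the extension theorem for linear codes over finite rings, Contemp. Math., 225:231–243, 1999.

[19] J. A. Wood, Weights on finite fields and failures of the MacWilliams identities, arXiv:2601.02608, 2026.
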